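\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}_{\ge 0}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\code}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\title{Classifying Polynomial Guards in Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which conjunctions of polynomial constraints with rational coefficients can be added to the guards of timed automata (with rational constants and any number of clocks) without losing decidability of reachability. A set of such guards preserves decidability if and only if the topological closure of each guard is a finite union of zones. Hence there is a greatest decidable extension of this kind: timed automata with polynomial disequalities, for which we prove that reachability is Ackermann-complete. Every other such guard causes undecidability on its own, without its negation or a matching equality test. Examples are $x+y\le 1$ and $x\le\sqrt2$. For turn-based timed games with ordinary guards we classify all semialgebraic targets defined over the rationals: the winner can be decided if and only if the target is a finite union of zones.
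\end{abstract}

\section{Introduction}
The guards of a timed automaton compare clocks, or differences of clocks, with rational constants. For this model Alur and Dill~\cite{AD94} proved that reachability is PSPACE-complete. Comon and Jurski~\cite{CJ99} showed that even the binary reachability relation between configurations is effectively definable in linear arithmetic over the reals and integers. Simpler proofs were given by Quaas, Shirmohammadi and Worrell~\cite{QSW17} and by Fr\"anzle \emph{et al.}~\cite{FQSW20}. One consequence of definability is that an arbitrary linear condition on the clocks can be tested \emph{once}, at the end of a run, without losing decidability.

Which conditions can be tested \emph{repeatedly}? Some particular extensions are known to be undecidable, notably sums of clocks~\cite{AD94,BD00,Three26} and irrational constants~\cite{Miller00}. These extensions include equality tests, with which an automaton can carry out exact arithmetic. They do not settle the status of a lone inequality such as $x\le\sqrt2$. Nor do they tell us whether, among all the other guards one might write down, some give a decidable model beyond that of Alur and Dill.

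We answer the question for guards that are conjunctions of polynomial constraints. Throughout, polynomials have rational coefficients, ordinary clock constraints with rational constants remain available, and the number of clocks is unrestricted. Our contributions are the following.
\begin{itemize}
\item We prove a dichotomy. A set of such guards can be added to timed automata with reachability remaining decidable if and only if the closure of each guard is a finite union of zones. The undecidability half holds for all semialgebraic guards, conjunctive or not.
\item We identify the decidable side as the class of timed automata with polynomial \emph{disequalities} $p(x_1,\ldots,x_n)\neq0$. Its reachability problem is Ackermann-complete. Hardness, and the failure of the Comon--Jurski theorem, already occur with the guard $x\neq y+z$.
\item We show that in turn-based timed games even one test is too many. With ordinary guards and a fixed semialgebraic target, the winner can be decided if and only if the target is a finite union of zones. Timed games are suggested in~\cite{QSW17} as a further subject for the definability approach. Our result shows that decidability for linear targets does not carry over to them.
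\end{itemize}

The undecidability proof has a geometric part and a computational part. The geometric part takes a guard whose closure is not a finite union of zones, and extracts from it one of two tests on real registers. One is an averaging test $r\le\lambda p+(1-\lambda)q$. The other is a threshold test $r-s\le\alpha$, with $\alpha$ algebraic and irrational. Curved boundaries are reduced to the second case by Hilbert's irreducibility theorem.

The computational part shows that each test alone gives undecidability. The obstacle is that both tests are one-sided, so any value computed with them may come out too small. For threshold tests we use the minimal polynomial of $\alpha$ to set up a conservation law. This lets an automaton certify, at the end of a run, that its total error was too small to have corrupted the simulation of a counter machine. Algebraicity matters here: there is a computable transcendental $\alpha$ for which the guard $x\le\alpha$ preserves decidability.

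\subsection{Related Work}
Alur and Dill~\cite{AD94} observed that addition in clock constraints leads to undecidability. For constraints $x+y\sim c$, B\'erard and Dufourd~\cite{BD00} proved decidability with two clocks and undecidability with four. The three-clock case has recently been shown undecidable~\cite{Three26}. Miller~\cite{Miller00} proved undecidability when clocks can be compared, in both directions, with algebraic constants. Doyen~\cite{Doyen07} showed that parametric timed automata remain undecidable with open guards. Polynomial guards are allowed in the decidable model of~\cite{BHPSS15}, where only one clock runs at a time. The boundary of decidability with respect to clock rates is studied in~\cite{HKPV98}, whose wrapping technique we use to store real numbers in clocks.

Classifying all expansions of a base language is a familiar programme in constraint satisfaction; see~\cite{BJO12} for semialgebraic relations. For first-order logic on words, Milchior~\cite{Milchior17} proved a maximality theorem in a similar spirit, concerning Presburger-definable numerical predicates.

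Our decision procedure is a reduction to programs with polynomial assignments and disequality tests. The analysis of such programs by Hilbert's basis theorem is due to M\"uller-Olm and Seidl~\cite{MS04}, and the complexity bound we use is that of Benedikt \emph{et al.}~\cite{BDSW17}. Our treatment of averaging tests adapts the classical encoding of words by acceptance probabilities in probabilistic automata~\cite{Paz71}.

\subsection{Organisation}
Section~\ref{sec:main} states the results. Section~\ref{sec:diseq} treats disequalities. Sections~\ref{sec:machines} and~\ref{sec:walls} contain the computational and geometric parts of the undecidability proof, and Section~\ref{sec:games} deals with games. Three proofs are deferred to the appendix.

\section{Main Definitions and Results}\label{sec:main}

\subsection{Zones and Guards}
A \emph{clock constraint} has the form $x_i\sim c$ or $x_i-x_j\sim c$, where $c\in\Q$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{zone} is a subset of $\R^k$ defined by a finite conjunction of clock constraints. We call a set \emph{zonal} if it is a finite union of zones. Zonal sets are closed under Boolean operations and topological closure. We write $\cl$ and $\inter$ for closure and interior.

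A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with \emph{rational} coefficients. A \emph{guard} is a semialgebraic set $P\subseteq\RP^k$. It is \emph{conjunctive} if it is defined within $\RP^k$ by a conjunction of constraints of the forms
\[ p<0,\qquad p\le0,\qquad p=0,\qquad p\neq0, \]
with $p\in\Q[x_1,\ldots,x_k]$. A guard defined by a single constraint $p\neq0$ is a \emph{disequality}.

\subsection{Timed Automata}
Let $\Gamma$ be a set of guards. An automaton in the class $\TA(\Gamma)$ has finitely many locations, clocks $x_1,\ldots,x_n$, and edges $\langle\ell,\varphi,X,\ell'\rangle$. Here $X$ is a set of clocks and $\varphi$ is a conjunction of clock constraints and atoms $P(x_{i_1},\ldots,x_{i_k})$ with $P\in\Gamma$. Atoms cannot be negated. Each atom is presented by a formula defining $P$, which is a conjunction as above if $P$ is conjunctive. We write $\TA(P)$ for $\TA(\{P\})$. The class $\TA(\emptyset)$ consists of the \emph{ordinary} timed automata.

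A configuration is a pair $\langle\ell,\nu\rangle$ with $\nu\in\RP^n$. A delay $d\ge0$ leads to $\langle\ell,\nu+d\one\rangle$, where $\one=(1,\ldots,1)$. An edge $\langle\ell,\varphi,X,\ell'\rangle$ can be taken if $\nu$ satisfies $\varphi$, and leads to $\langle\ell',\nu[X\leftarrow0]\rangle$. The \emph{reachability problem} asks, given an automaton and locations $\ell_0,\ell_f$, whether some finite run from $\langle\ell_0,\zero\rangle$ ends in $\ell_f$.

\subsection{The Dichotomy}
\begin{theorem}\label{thm:main}
For every set $\Gamma$ of conjunctive guards the following are equivalent.
\begin{enumerate}
\item Reachability is decidable for $\TA(\Gamma)$.
\item The closure of every guard in $\Gamma$ is zonal.
\item Every guard in $\Gamma$ is the intersection of a zonal set with a disequality.
\end{enumerate}
\end{theorem}

\begin{example}
The guards $x\neq2y$, $xy\neq z$ and $x^2\neq2$ can all be added together. Each one of the guards $x+y\le1$, $x<2y$, $xy\ge1$ and $x^2\le2$ makes reachability undecidable.
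\end{example}

The two halves of Theorem~\ref{thm:main} are the following results. For the complexity class Ackermann, see~\cite{Schmitz16}.

\begin{theorem}\label{thm:diseq}
Reachability for timed automata with arbitrary disequalities is Ackermann-complete. It is Ackermann-hard already for $\TA(x\neq y+z)$.
\end{theorem}

\begin{theorem}\label{thm:undec}
Let $P$ be any guard whose closure is not zonal. Then reachability is undecidable for $\TA(P)$, even for automata whose number of clocks is bounded by a constant depending only on $P$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:undec} shows that 1) implies 2).

Assume 2) and let $P\in\Gamma$. Since $p<0$ is equivalent to $p\le0\wedge p\neq0$, we can write $P=C\cap\{q\neq0\}$, where $C$ is closed and $q$ is a product of polynomials from the definition of $P$. From $P\subseteq\cl(P)\subseteq C$ we get $P=\cl(P)\cap\{q\neq0\}$, which is 3).

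Assume 3). Given a formula for $P\in\Gamma$, a representation as in 3) can be found by enumerating candidates and checking equivalence in the first-order theory of the reals. A union of zones is simulated by parallel edges, so Theorem~\ref{thm:diseq} gives 1).
\end{proof}

Linear arithmetic over the reals and integers is decidable. Theorem~\ref{thm:undec} therefore also delimits the theorem of Comon and Jurski.

\begin{corollary}
Let $P$ be a topologically closed guard. The reachability relations of the automata in $\TA(P)$ are effectively definable in linear arithmetic over the reals and integers if and only if $P$ is zonal.
\end{corollary}

Theorem~\ref{thm:undec} covers the guard $x\le\alpha$ for every positive irrational algebraic $\alpha$. The next result, proved in Appendix~\ref{app:trans}, shows that it fails if arbitrary real coefficients are allowed.

\begin{proposition}\label{prop:trans}
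There is a computable transcendental number $\alpha>0$ such that reachability is decidable for $\TA(x\le\alpha)$.
\end{proposition}

\subsection{Timed Games}
A (turn-based) \emph{timed game} is an ordinary timed automaton whose locations are divided between two players, Eve and Adam. It has an initial location $\ell_0$ and a final location $\ell_f$ without outgoing edges. Play starts in $\langle\ell_0,\zero\rangle$. At each turn the owner of the current location must choose a delay and an edge that is enabled after this delay. The play stops if there is no such choice. Given a \emph{target} $P\subseteq\RP^k$, Eve wins if the play enters $\ell_f$ with $(x_1,\ldots,x_k)\in P$, and loses otherwise.

\begin{theorem}\label{thm:games}
Fix a semialgebraic set $P\subseteq\RP^k$. It is decidable whether Eve has a winning strategy in a given timed game with target $P$ if and only if $P$ is zonal.
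\end{theorem}

Here $P$ need not be conjunctive, and disequalities are no exception: games with the target $x_1\neq2x_2$ are undecidable.

\section{Disequality Guards}\label{sec:diseq}
In this section we prove Theorem~\ref{thm:diseq}.

\subsection{Reduction to Polynomial Automata}
Let $\A$ be a timed automaton with disequalities and $n$ clocks. By multiplying polynomials, we may assume that each edge is guarded by $\varphi\wedge p\neq0$, with $\varphi$ a conjunction of clock constraints. After rescaling time, all constants in clock constraints are integers. We remove constraints $x_i-x_j\sim c$ by recording their truth values in the locations~\cite{BPDG98}. That construction leaves clock values unchanged, so the disequalities do not affect it.

Consider the regions of~\cite{AD94} for the resulting automaton. Each of its clock constraints has a constant truth value on each region $R$, and resetting $X$ maps $R$ into a single region $R[X\leftarrow0]$. If some valuation in $R$ can delay into $R'$, then all can, and we write $R\preceq R'$. Call a region \emph{thin} if some clock has a constant integer value on it. If $R'$ is not thin and $\nu\in R'$, then $\nu+d\one\in R'$ for all sufficiently small $d\ge0$.

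We define a program with control states $\langle\ell,R\rangle$ and a variable $x\in\R^n$. The value of $x$ is \emph{not} required to lie in $R$. There are three kinds of transitions.
\begin{itemize}
\item For each edge $\langle\ell,\varphi\wedge p\neq0,X,\ell'\rangle$ and each region $R$ satisfying $\varphi$, a \emph{discrete transition} leads from $\langle\ell,R\rangle$ to $\langle\ell',R[X\leftarrow0]\rangle$. It tests $p(x)\neq0$ and then sets $x:=x[X\leftarrow0]$.
\item If $R\preceq R'$ and $R'$ is thin, fix an equation $x_i=c$ that holds on $R'$. A \emph{forced delay} leads from $\langle\ell,R\rangle$ to $\langle\ell,R'\rangle$ and sets $x:=x+(c-x_i)\one$.
\item If $R\preceq R'$ and $R'$ is not thin, a \emph{free delay} leads from $\langle\ell,R\rangle$ to $\langle\ell,R'\rangle$ and sets $x:=x+m\one$ for an arbitrary $m\in\N$.
\end{itemize}
Every run of $\A$ follows a path in the control graph of this program. By an \emph{algebraic set} we mean the common zero set of a family of polynomials.

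\begin{lemma}\label{lem:path}
For every finite control path $\pi$ from $\langle\ell,R\rangle$ there is an algebraic set $V_\pi\subseteq\R^n$ such that
\begin{enumerate}
\item the program can execute $\pi$ from $x\in\R^n$ iff $x\notin V_\pi$;
\item for $\nu\in R$, some run of $\A$ from $\langle\ell,\nu\rangle$ follows $\pi$ iff $\nu\notin V_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\pi$, taking $V_\pi=\emptyset$ for the empty path. Suppose that $\pi$ consists of one transition followed by $\pi'$. For a discrete transition take
\[ V_\pi=\{x: p(x)=0\}\cup\{x: x[X\leftarrow0]\in V_{\pi'}\}. \]
For a forced delay take the preimage of $V_{\pi'}$ under the map $x\mapsto x+(c-x_i)\one$. This is correct for $\A$, since every $\nu\in R$ can delay into $R'$, and only by the delay $c-\nu_i$.

For a free delay take
\[ V_\pi=\{x: x+d\one\in V_{\pi'}\text{ for all }d\in\R\}. \]
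This is an intersection of algebraic sets, hence algebraic. Neither system can follow $\pi$ from a point of $V_\pi$. If $x\notin V_\pi$, then $x+d\one\in V_{\pi'}$ for only finitely many $d$. Both systems can avoid these values: the program can choose any $d\in\N$, and $\A$ has a whole interval of delays that lead into $R'$.
\end{proof}

Thus $\A$ reaches $\ell_f$ if and only if the program, started with $x=\zero$ in the control state $\langle\ell_0,\{\zero\}\rangle$, reaches some $\langle\ell_f,R\rangle$. We implement each free delay by an extra control state with a loop $x:=x+\one$. Every transition now consists of a test $p(x)\neq0$, possibly trivial, and an affine assignment $x:=f(x)$.

A \emph{polynomial automaton} has a rational initial vector, a polynomial map over $\Q$ for each input letter, and an output polynomial. Deciding whether it outputs zero on all words is in Ackermann~\cite{BDSW17}. We construct one whose letters are the transitions of the program, and whose variables are $x$ and one variable $g_s$ per control state $s$. Initially $x=\zero$, and $g_s$ is $1$ for the initial state and $0$ for the others. A transition from $s$ to $s'$ with test $p$ and assignment $f$ simultaneously sets $x:=f(x)$, $g_{s'}:=g_s\,p(x)$, and $g_t:=0$ for $t\neq s'$. The output is the sum of the $g_s$ over the states $s=\langle\ell_f,R\rangle$.

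The output is nonzero exactly on the executions of the program that end in $\ell_f$. The reduction is elementary, so the upper bound in Theorem~\ref{thm:diseq} follows.

\subsection{Ackermann-Hardness}
Control-state reachability is Ackermann-hard for machines with counters over $\N$ that can be incremented, decremented if positive, and reset~\cite{Schnoebelen10}. Larger counter values never disable a transition. Hence the answer is unchanged if counters are also allowed to lose value.

We store each counter as the difference $g=x-y$ of two clocks. A reset of the counter resets both clocks. A clock $t$ is reset on every edge, and every edge is guarded by $t=0$ or $t=1$, so all edges are taken at integer times.

For $\delta\in\{-1,0,1\}$, the following routine writes a value at most $g+\delta$ into a scratch pair $x',y'$. It resets $x'$ and a further clock $z$. It then repeats the instruction
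\begin{center}
test $x\neq y+z$, then wait one time unit
\end{center}
any number $j\ge0$ of times. The tests take place at $z=0,\ldots,j-1$, so they all succeed if and only if $j\le g$. If $\delta=0$, then $y'$ is reset on leaving the loop. If $\delta=1$, it is reset one time unit later. If $\delta=-1$, we require $j\ge1$, reset $x'$ again after the first iteration, and reset $y'$ on leaving the loop. In each case $x'-y'=j+\delta$.

A second call, with $\delta=0$, copies the result back into $x,y$. This simulates increments and decrements with possible losses, and the lossless outcome is always available. The proof of Theorem~\ref{thm:diseq} is complete.

\begin{example}
Consider the automaton that repeatedly decrements one counter in this way, with an extra clock that is never reset. From counter value $g$, the longest run that returns to the initial location with $t=0$ has duration $\sum_{j=1}^g(2j-1)=g^2$. Squaring is not definable in linear arithmetic over the reals and integers, so neither is the reachability relation of this automaton.
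\end{example}

\section{Bounded Register Machines}\label{sec:machines}

\subsection{Basic Definitions}
For $Q\subseteq\R^m$, we write $Q[y_0;y_1,\ldots,y_m]$ for the condition $(y_1-y_0,\ldots,y_m-y_0)\in Q$.

A \emph{machine over $Q$} has a finite nondeterministic control, a bound $B\in\N$, and finitely many registers with values in $[-B,B]$, initially $0$. One register is never modified and supplies the constant $0$. Each transition carries one of the following instructions:
\begin{itemize}
\item a \emph{guess}, which gives a register any value in $[-B,B]$;
\item a \emph{difference test} $r-s\sim c$ on two registers, with $c\in\Q$;
\item a test $Q[r;s_1,\ldots,s_m]$ on registers.
\end{itemize}
A test that fails blocks the run. The machine \emph{accepts} if some run reaches a designated control state.

Conjunctions and disjunctions of tests, bounded existential quantifiers, and assignments $r:=s+c$ with $c\in\Q$ can be programmed with auxiliary registers. If the auxiliary registers need a larger range, we increase $B$ and confine the original registers by difference tests. We use such routines freely.

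\begin{lemma}\label{lem:sim}
For every guard $P$, acceptance for machines over $P$ reduces to reachability for $\TA(P)$. The number of clocks depends only on $P$ and the number of registers.
\end{lemma}
\begin{proof}
We use a clock $x_r$ for each register $r$, and a clock $z$. Each instruction is simulated by a \emph{round} of duration $T=4B+1$. At the start of a round, $z=0$ and $x_r=B+r$ for all $r$. Initially this is arranged by waiting $B$ time units and resetting $z$.

A register $r$ is preserved by resetting $x_r$ exactly once, when $x_r=T$. This happens at
\[ z=3B+1-r\in[2B+1,T], \]
so $x_r=B+r$ holds again when $z=T$. The location records which resets have been done. After all of them, an edge with guard $z=T$ resets $z$ and ends the round.

To guess $r$, the first edge of the round resets $x_r$ at some time $z=\tau\le2B$. The clock $x_r$ is reset again when it equals $2B+1$. It ends the round with value $2B-\tau$, which encodes an arbitrary element $B-\tau$ of $[-B,B]$.

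A test $r-s\sim c$ becomes the constraint $x_r-x_s\sim c$, checked when $z=0$.

For a test $P[r;s_1,\ldots,s_k]$ we may assume, by copying, that the registers are distinct. We allow the edge that resets $x_r$ only after all the $x_{s_j}$ have been reset, and add to it the atom $P(x_{s_1},\ldots,x_{s_k})$. At that moment $x_{s_j}=s_j-r$. The prescribed order of resets is possible whenever the test holds, since $P\subseteq\RP^k$ then gives $s_j\ge r$.
\end{proof}

We next study machines that have one of two special tests in place of the test $Q$.

\subsection{Averaging Tests}
Fix rationals $\lambda\in(0,1)$ and $\varepsilon>0$. An \emph{averaging test} is a condition $\mathit{Av}(r;p,q)$ such that
\[ r<\lambda p+(1-\lambda)q\ \Rightarrow\ \mathit{Av}(r;p,q)\ \Rightarrow\ r\le\lambda p+(1-\lambda)q \]
whenever $|p-r|\le\varepsilon$ and $|q-r|\le\varepsilon$. A \emph{mirrored} averaging test is defined in the same way, with the two displayed inequalities reversed.

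\begin{proposition}\label{prop:average}
For every averaging test, mirrored or not, acceptance is undecidable for machines with that test and a fixed number of registers.
\end{proposition}
\begin{proof}
Negating all register values turns difference tests into difference tests, so it suffices to treat the unmirrored case. We reduce from Post's correspondence problem over $\{0,1\}$.

Choose $h$ with $\mu=\lambda^h\le1/4$. Give the empty word the code $1/2$, and set $\code{wa}=\mu\code{w}+(1-\mu)a$ for a letter $a\in\{0,1\}$. The bitwise complement $\bar w$ of $w$ has code $1-\code w$. Words ending in $0$ have codes in $[0,1/4]$, and words ending in $1$ have codes in $[3/4,1]$. Removing the longest common suffix of two words therefore shows that
\begin{equation}\label{eq:sep}
u\neq v\ \Rightarrow\ |\code u-\code v|\ge\mu^{\min(|u|,|v|)}/4 .
\end{equation}
Define $\code w^+$ by the same recursion, starting from $9/16$. Then $\code w^+=\code w+\mu^{|w|}/16$ and $0<\code w^+<1$.

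All registers are confined to $[0,\varepsilon]$. For a rational constant $c\in[0,\varepsilon]$, the machine can guess $r'$, test $\mathit{Av}(r';r,c)$ and set $r:=r'$. Doing this $h$ times replaces $r$ by a value that is at most $\mu r+(1-\mu)c$. If $r>0$, it can produce positive values arbitrarily close to this bound.

Given an instance $(u_i,v_i)_i$, the machine guesses a nonempty sequence of indices, one at a time. Let $u$ and $v$ be the two concatenations so far. Using the routine above once per letter and register, it maintains four registers with
\begin{align*}
p&\le(1-\lambda)\varepsilon\code{u}^+, & q&\le\lambda\varepsilon\code{v}^+,\\
\bar p&\le(1-\lambda)\varepsilon\code{\bar u}^+, & \bar q&\le\lambda\varepsilon\code{\bar v}^+.
\end{align*}
For each index sequence, some run comes arbitrarily close to equality in all four. Finally, with $c=\lambda(1-\lambda)\varepsilon$, the machine tests $\mathit{Av}(c;p,\bar q)$ and $\mathit{Av}(c;\bar p,q)$, and accepts.

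If both tests succeed, then $\code u^++\code{\bar v}^+\ge1$ and $\code{\bar u}^++\code v^+\ge1$. Hence
\[ |\code u-\code v|\le(\mu^{|u|}+\mu^{|v|})/16, \]
and $u=v$ by~\eqref{eq:sep}. Conversely, if $u=v$, then both sums are strictly greater than $1$, so a sufficiently accurate run passes both tests.
\end{proof}

\subsection{Threshold Tests}
A \emph{threshold test} for $\alpha\in\R$ is a condition $\mathit{Th}(r,s)$ such that
\[ r-s<\alpha\ \Rightarrow\ \mathit{Th}(r,s)\ \Rightarrow\ r-s\le\alpha . \]
It lets a machine add $\alpha$ to a register, but with an unknown loss. The following lemma provides the means of measuring such losses. We write $e_i$ for the $i$-th unit vector, compare vectors componentwise, and use the maximum norm. The proof is in Appendix~\ref{app:vectors}.

\begin{lemma}\label{lem:vectors}
Let $\alpha$ be a real algebraic number of degree $d\ge2$. There are $v_1,\ldots,v_d\in\R^d$ with $v_i-\alpha e_i\in\Q^d$, and vectors $w,c\in\R^d$ with strictly positive entries and $w_2\le w_1/2$, such that the linear map $\phi(z)=\sum_iz_iv_i$ has the following properties.
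\begin{enumerate}
\item The image of $\phi$ is the hyperplane $w^\perp$, and $\phi(c)=\zero$.
\item For every $n\in\N^d$, the set $\{\phi(n'):n'\in\N^d,\ n'\ge n\}$ is dense in $w^\perp$.
\end{enumerate}
\end{lemma}

\begin{example}
For $\alpha=\sqrt2$ one can take $v_1=(\sqrt2-1,-1)$, $v_2=(-1,\sqrt2+1)$ and $w=c=(1,\sqrt2-1)$. Adding $v_1$ or $v_2$ to a pair of registers $(h_1,h_2)$ preserves $h_1+(\sqrt2-1)h_2$, while every loss decreases this quantity. If the pair returns close to its starting point, then the total loss was small.
\end{example}

\begin{proposition}\label{prop:threshold}
For every threshold test for an irrational algebraic number $\alpha$, acceptance is undecidable for machines with that test and a fixed number of registers.
\end{proposition}
\begin{proof}
We may assume that the test is $r-s\le\alpha$. To see this, fix a control path and consider the set of $\beta$ for which it can be executed with the test $r-s\le\beta$. This set is a projection of the solution set of a system of rational linear inequalities. It is therefore an interval with rational or infinite endpoints. If it contains $\alpha$, then it contains some $\beta<\alpha$. So the same paths can be executed with every threshold test for $\alpha$.

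\emph{Counter programs.} We reduce from halting for nondeterministic programs with three counters over $\Z$, initially zero. The instructions are increments, decrements, and zero tests that block on failure. There are no tests for being nonzero.

Such programs simulate two-counter Minsky machines~\cite{Minsky67}. The only missing instruction is ``check $a>0$ and decrement $a$''. It is implemented with the third counter $b$, which is otherwise zero. First decrement $a$. Then repeatedly decrement $a$ and increment $b$, and test $a=0$. Finally, repeatedly increment $a$ and decrement $b$, and test $b=0$.

\emph{Heads.} Take the data of Lemma~\ref{lem:vectors}, and a rational $\eta>0$ with $v_i-\alpha e_i\in\eta\Z^d$ for all $i$. A \emph{head} is a tuple $h$ of $d$ registers. A \emph{move of type $i$} replaces $h$ by $h+v_i-\theta e_i$ for some \emph{loss} $\theta\ge0$. It is programmed with rational shifts and one threshold test. An \emph{advance} is any sequence of moves containing exactly one move of type $1$.

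Suppose that a head starts at $h^0$ and has made $n_i$ moves of type $i$, with total loss $E_i$, for each $i$. Then $h=h^0+\phi(n)-E$. Consequently
\begin{gather}
h_1\equiv h^0_1+n_1\alpha-E_1\pmod\eta,\label{eq:position}\\
w_1E_1\le w\cdot E=w\cdot(h^0-h).\label{eq:conserve}
\end{gather}

\emph{The machine.} The machine first guesses $\rho,\sigma\in(0,1)$, and keeps $-\rho$ and $\sigma$ in two registers. It has two \emph{counter heads} for each counter, all starting at $h^0=\sigma e_1$. It has one more head $g$, the \emph{monitor}, starting at $\zero$.

In the \emph{simulation phase} the machine follows the program. An increment advances the first head of the counter, and a decrement advances the second. Each of these operations also advances the monitor, after which the machine tests
\begin{equation}\label{eq:monitor}
g_1\notin[-\rho,\sigma]+\eta\Z .
\end{equation}
A zero test on a counter with heads $h,h'$ is replaced by
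\begin{equation}\label{eq:zero}
h_1-h'_1\in\eta\Z .
\end{equation}
As registers are bounded, \eqref{eq:monitor} and~\eqref{eq:zero} are finite Boolean combinations of difference tests.

When the program halts, the machine enters the \emph{audit phase}. Each of the seven heads makes arbitrary further moves and must then pass the test
\begin{equation}\label{eq:auditA}
h\ge h^0-\rho e_2 .
\end{equation}
After this, each counter head makes arbitrary further moves and must pass the test
\begin{equation}\label{eq:auditB}
h\ge h^0-\sigma e_1 .
\end{equation}
Every coordinate of the right-hand sides is $0$, $\sigma$ or $-\rho$, so these are conjunctions of difference tests. If all are passed, the machine accepts. The register bound is fixed below.

\emph{Soundness.} Consider an accepting run. By~\eqref{eq:conserve}, test~\eqref{eq:auditA} gives $E_1\le\rho w_2/w_1\le\rho/2$ for every head. Likewise, test~\eqref{eq:auditB} gives $E_1\le\sigma$ for every counter head. Losses only accumulate, so these bounds also hold throughout the simulation phase. Put $\delta=\min(\rho/2,\sigma)$.

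Suppose that~\eqref{eq:zero} is passed when the two heads have advanced $t$ and $t'$ times, with $m=|t-t'|>0$. Both heads have $E_1\in[0,\delta]$. By~\eqref{eq:position}, $m\alpha\equiv\gamma\pmod\eta$ for some $\gamma$ with $|\gamma|\le\delta$. The monitor has advanced at least $m$ times. After its $m$-th advance, \eqref{eq:position} shows that $g_1$ was congruent modulo $\eta$ to an element of
\[ [\gamma-\rho/2,\ \gamma]\subseteq[-\rho,\sigma]. \]
This contradicts~\eqref{eq:monitor}. So $t=t'$ at every zero test, and the program has a halting run.

\emph{Completeness.} Suppose that the program has a halting run with $N$ increments and decrements. Since $\alpha$ is irrational, we can choose $\rho=\sigma$ smaller than the distance from $m\alpha$ to $\eta\Z$ for all $1\le m\le N$. We make every move without loss. Then all tests~\eqref{eq:monitor} and~\eqref{eq:zero} succeed. It remains to pass the audit, and to keep the heads within a bound that does not depend on $N$.

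Let $K=\sum_i\|v_i\|$. For $n\le n'$ in $\N^d$, one can go from $n$ to $n'$ by unit increments while staying within distance $1$ of the segment between them. If $\|\phi(n)\|\le K$ and $\|\phi(n')\|\le K$, then $\|\phi\|\le2K$ along the way.

In the simulation phase we let the move counts of a head after $t$ advances be $n(t)=\lfloor tc/c_1\rfloor$, rounded componentwise. This sequence is nondecreasing and $n(t)_1=t$. Moreover $\|\phi(n(t))\|\le K$, because $\phi(c)=\zero$.

Test~\eqref{eq:auditA} succeeds if $\phi(n)$ belongs to
\[ \{y\in w^\perp:\ \|y\|<K,\ y_2>-\rho,\ y_j>0\text{ for }j\neq2\}. \]
This set is open in $w^\perp$. It is nonempty, as one sees by taking the $y_j$ with $j\neq2$ small and positive. By Lemma~\ref{lem:vectors}, further moves lead into it. The same argument, with coordinate $1$ and $\sigma$ in place of coordinate $2$ and $\rho$, deals with~\eqref{eq:auditB}.

Throughout this run $\|h\|\le2K+1$ for all heads. So with a register bound that depends only on $\alpha$, the machine accepts.
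\end{proof}

\section{The Walls of a Guard}\label{sec:walls}
In this section we show that every guard whose closure is not zonal yields one of the two tests above.

\subsection{Basic Definitions}
We use the following standard facts about semialgebraic sets~\cite{BCR98}.
\begin{itemize}
\item[(F1)] Projections, closures and interiors of semialgebraic sets are semialgebraic. If $S\neq\emptyset$, then $\dim(\cl(S)\setminus S)<\dim S$. A subset of $\R^m$ has dimension $m$ iff it has nonempty interior.
\item[(F2)] Every semialgebraic set is a finite disjoint union of semialgebraic cells. Up to a permutation of coordinates, an $m$-dimensional cell is the graph of an analytic map on a connected open subset of $\R^m$.
\item[(F3)] The common real zeros of two coprime polynomials in $m$ variables form a set of dimension at most $m-2$. Removing a semialgebraic set of dimension at most $m-2$ does not disconnect an open convex subset of $\R^m$.
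\end{itemize}
Sets of negative dimension are empty.

A \emph{shadow} of $P\subseteq\R^k$ is a set of the form
\[ Q=\{u\in\R^m:\ (u,x)\in Z\text{ for some }x\in P\}, \]
where $Z\subseteq\R^{m+k}$ is a bounded zone. A machine over $P$ can perform the test $Q[y_0;y]$: it guesses registers $s$ and tests $P[y_0;s]$ and $Z[y_0;y,s]$, the latter by difference tests. If $Z'$ is a zone, every shadow of $P\cap Z'$ is a shadow of $P$.

A \emph{wall} of $Q\subseteq\R^m$ consists of a polynomial $F$, irreducible over $\Q$, and an open set $U$ containing a zero of $F$, such that $\nabla F$ does not vanish on $U$ and
\[ U\cap\{F<0\}\ \subseteq\ U\cap Q\ \subseteq\ \{F\le0\}. \]
A \emph{clock polynomial} is a nonzero rational multiple of $x_i-c$ or of $x_i-x_j-c$, where $i\neq j$ and $c\in\Q$. Its zero set is a \emph{clock hyperplane}. A wall is \emph{skew} if $F$ is not a clock polynomial.

\begin{example}
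The guard $x=2y$ has no wall. However, it has a shadow that coincides near the point $(2,1)$ with the half-plane $u_1\le2u_2$, and this shadow has a skew wall. The guard $x\neq2y$ has no wall either, since it contains both sides of the line $x=2y$.
\end{example}

\subsection{Existence of Skew Walls}
\begin{lemma}\label{lem:full}
If a semialgebraic set $Q\subseteq\R^m$ has no skew wall, then $\cl(\inter Q)$ is zonal.
\end{lemma}
\begin{proof}
Write $D=\cl(\inter Q)$. Membership in $Q$ is determined by the signs of finitely many pairwise coprime irreducible polynomials $F_1,\ldots,F_s$ over $\Q$. Let $S$ be the set of points where two of them vanish, or where one vanishes together with its gradient. An irreducible polynomial is coprime to its nonzero partial derivatives, so $\dim S\le m-2$ by (F3).

The clock polynomials among the $F_i$ define a finite arrangement of hyperplanes. Let $C$ be a connected component of its complement. This is an open zone. We claim that every $a\in C\setminus S$ has a neighbourhood that is contained in $D$ or disjoint from $D$.

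The claim is clear if no $F_i$ vanishes at $a$. Otherwise exactly one $F_i$ does, and it is not a clock polynomial. Choose an open $U\ni a$ on which $\nabla F_i$ does not vanish and the other polynomials have constant signs. Each of the two sides $U\cap\{F_i<0\}$ and $U\cap\{F_i>0\}$ is contained in $Q$ or disjoint from $Q$. If exactly one were contained in $Q$, then $F_i$ or $-F_i$ would give a skew wall. If both are, then $U\subseteq D$. If neither is, then $U\cap D=\emptyset$.

By (F3), $C\setminus S$ is connected, so it is contained in $D$ or disjoint from $D$. The sets $C\setminus S$ are open and their union is dense. Hence $D$ is the union of the closures of some of the components $C$.
\end{proof}

The next result extends this lemma to sets that are not full-dimensional. The proof is an induction on dimension and is given in Appendix~\ref{app:walls}.

\begin{proposition}\label{prop:walls}
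If $P$ is semialgebraic and $\cl(P)$ is not zonal, then some shadow of $P$ has a skew wall.
\end{proposition}

\subsection{From Walls to Tests}
We use Hilbert's irreducibility theorem in the following form~\cite[Ch.~9]{Lang83}. Let $G\in\Q[\xi_1,\ldots,\xi_n,t]$ be irreducible and of positive degree in $t$. Then the points $\xi\in\Q^n$ for which $G(\xi,t)\in\Q[t]$ is irreducible, and of the same degree in $t$, are dense in $\R^n$.

\begin{proposition}\label{prop:skew}
If $Q\subseteq\R^m$ has a skew wall, then acceptance is undecidable for machines over $Q$ with a fixed number of registers.
\end{proposition}
\begin{proof}
Let $(F,U)$ be a skew wall. By Propositions~\ref{prop:average} and~\ref{prop:threshold}, it suffices to program an averaging test, possibly mirrored, or a threshold test for an irrational algebraic number.

\emph{Case 1: $F$ has degree one.} Write
\[ F(y_1-y_0,\ldots,y_m-y_0)=b+\sum_{l=0}^mb_ly_l , \]
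so that $\sum_lb_l=0$. Since $F$ is not a clock polynomial, at least three of the $b_l$ are nonzero. Two of these, say $b_i$ and $b_j$, have the same sign. Put $\lambda=b_i/(b_i+b_j)\in(0,1)$.

Choose a rational zero $a\in U$ of $F$, and set $a_0=0$. Given registers $r,p,q$, load
\[ y_i=a_i+p,\quad y_j=a_j+q,\quad y_l=a_l+r\ \ (l\neq i,j), \]
and test $Q[y_0;y_1,\ldots,y_m]$. If $|p-r|$ and $|q-r|$ are small enough, the tested point lies in $U$. The value of $F$ there is
\[ b_i(p-r)+b_j(q-r)=-(b_i+b_j)\bigl(r-\lambda p-(1-\lambda)q\bigr). \]
We obtain an averaging test if $b_i<0$, and a mirrored one if $b_i>0$.

\emph{Case 2: $F$ has degree at least two.} Some second partial derivative of $F$ is nonzero. Hence $\partial_v^2F\neq0$ for some direction $v$ of the form $e_i$ or $e_i+e_j$ with $i\neq j$. The polynomial $\partial_vF$ is nonzero and coprime to $F$. As $U\cap\{F=0\}$ is a manifold of dimension $m-1$, by (F3) it contains a point $a$ with $\partial_vF(a)\neq0$.

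Write points of $\R^m$ uniquely as $\xi+tv$ with $\xi_i=0$, and put $G(\xi,t)=F(\xi+tv)$. This is a rational linear change of variables, so $G$ is irreducible. It has degree at least two in $t$. By Hilbert's theorem there is a rational $\xi$, as close as we like to the $\xi$-part of $a$, for which $G(\xi,t)$ is irreducible of degree at least two. For $\xi$ close enough, the implicit function theorem gives a real root $\alpha$ with $\xi+\alpha v\in U$. This root is algebraic, irrational and simple.

Choose rationals $\alpha^-<\alpha<\alpha^+$ such that $\xi+tv\in U$ for all $t\in(\alpha^-,\alpha^+)$, and $\alpha$ is the only root in this interval. Given registers $r,s$, load $y_0=s$ and
\[ y_l=\begin{cases}\xi_l+r&\text{if }v_l=1,\\ \xi_l+s&\text{if }v_l=0.\end{cases} \]
Then $Q[y_0;y]$ tests the point $\xi+(r-s)v$. If $G(\xi,t)$ is negative to the left of $\alpha$, then
\[ r-s\le\alpha^-\ \vee\ \bigl(\alpha^-<r-s<\alpha^+\wedge Q[y_0;y]\bigr) \]
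is a threshold test for $\alpha$. Otherwise we replace the first disjunct by $r-s\ge\alpha^+$. With the roles of $r$ and $s$ exchanged, this is a threshold test for $-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Proposition~\ref{prop:walls}, some shadow $Q$ of $P$ has a skew wall. By Proposition~\ref{prop:skew}, acceptance is undecidable for machines over $Q$ with a fixed number of registers. These are simulated by machines over $P$ with a fixed number of additional registers, and Lemma~\ref{lem:sim} applies.
\end{proof}

\section{Timed Games}\label{sec:games}
In a game, Adam can challenge a test that Eve claims to pass. He can also supply the values of universally quantified variables, which lets us exploit the complement of the target.

\begin{lemma}\label{lem:complement}
If a semialgebraic set $P\subseteq\RP^k$ is not zonal, then there is a zone $Z\subseteq\RP^k$ such that $\cl(Z\cap P)$ or $\cl(Z\setminus P)$ is not zonal.
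\end{lemma}
\begin{proof}
Suppose that there is no such zone. We show by induction on $\dim Z$ that $Z\cap P$ is zonal for every nonempty zone $Z\subseteq\RP^k$. Put $A=\cl(Z\cap P)$, $A'=\cl(Z\setminus P)$ and $Y=Z\cap A\cap A'$. Then
\[ Z\cap P=(Z\setminus A')\cup(Y\cap P). \]
The sets $Z\setminus A'$ and $Y$ are zonal. Every point of $Y$ lies in $A\setminus(Z\cap P)$ or in $A'\setminus(Z\setminus P)$, so $\dim Y<\dim Z$ by (F1). By induction $Y\cap P$ is zonal, and hence so is $Z\cap P$. Taking $Z=\RP^k$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
If $P$ is zonal, the game is solved by the region construction~\cite{MPS95}. Suppose that $P$ is not zonal, and take $Z$ as in Lemma~\ref{lem:complement}. We distinguish two cases.

(a) If $\cl(Z\cap P)$ is not zonal, then some shadow of $P$ has a skew wall. So acceptance is undecidable for machines over $P$.

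(b) Otherwise some shadow of $Z\setminus P$ has a skew wall $(F,U)$. Its complement $Q$ has the skew wall $(-F,U)$, so acceptance is undecidable for machines over $Q$. By the definition of a shadow, there is a bounded zone $Z'$ such that
\begin{equation}\label{eq:forall}
u\in Q\iff\text{every $x$ with $(u,x)\in Z'$ lies in $P$.}
\end{equation}

In either case, we turn a machine into a game by the construction of Lemma~\ref{lem:sim}, with a sufficiently large register bound. Locations belong to Eve unless stated otherwise. We reserve $k$ additional registers, whose clocks are the clocks $x_1,\ldots,x_k$ of the target.

The \emph{final check} of $P[r;s_1,\ldots,s_k]$ copies the $s_j$ into the reserved registers and starts the round that simulates this test. The edge that would carry the atom $P$ leads instead to $\ell_f$, without the atom. Eve can win from the start of a final check if and only if the test holds. Final checks are the only way to reach $\ell_f$. From the accepting state of the machine, Eve guesses registers and performs a final check. She can win from there, since $P$ is nonempty.

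Each test of $P$ or $Q$ in the machine is replaced by a location of Adam. Without delay, he either lets the simulation continue or challenges the test. In case (a), a challenge leads to the final check of that test. In case (b), a challenge to $Q[y_0;y]$ lets Adam guess registers $s=(s_1,\ldots,s_k)$. For this he is given the first location of each of the $k$ guessing rounds; no other reset is due while he chooses his delay. Eve may then exhibit a violated constraint of $Z'[y_0;y,s]$ and go to the accepting state, or she may perform the final check of $P[y_0;s]$. By~\eqref{eq:forall}, in both cases Eve has a winning strategy after a challenge if and only if the challenged test holds.

If the machine has an accepting run, Eve follows it and wins whether or not Adam challenges. Conversely, fix a winning strategy for Eve and consider the play in which Adam never challenges. This play reaches the accepting state. Every test along it holds, since otherwise Adam could defeat the strategy by challenging. So the machine accepts.
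\end{proof}

\section{Conclusion}
Among conjunctions of polynomial constraints over $\Q$, disequalities are all that can be added to the guards of timed automata if reachability is to remain decidable. They raise the complexity from PSPACE to Ackermann, and they destroy the definability of the reachability relation in linear arithmetic. For the semialgebraic targets of turn-based timed games, nothing beyond finite unions of zones is decidable.

Two questions are left open. First, for automata with guards that are not conjunctive, we have only a sufficient condition for undecidability. The closure criterion of Theorem~\ref{thm:main} does not extend to them. For instance, the guard $x\neq y\vee z^2\le2$ has zonal closure, but Theorem~\ref{thm:undec} applies to its intersection with the zone $x=y$. Second, we have made no attempt to minimise the number of clocks. In Proposition~\ref{prop:threshold} it grows with the degree of $\alpha$, and we do not know whether this is necessary.

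\appendix

\subsection{Proof of Proposition~\ref{prop:trans}}\label{app:trans}
Enumerate the instances $I_1,I_2,\ldots$ of the reachability problem, treating $\alpha$ as a symbol. Enumerate also the rationals $q_1,q_2,\ldots$. Increasing $\alpha$ only adds runs, and each instance is decidable for each rational value of $\alpha$.

We compute nested closed intervals $J_0=[1,2]\supseteq J_1\supseteq\cdots$ with distinct rational endpoints. At stage $n$, decide $I_n$ with $\alpha$ equal to the midpoint of $J_{n-1}$. If the answer is positive, choose $J_n$ in the right half of $J_{n-1}$, and otherwise in the left half. In both cases choose it so that $q_n\notin J_n$. The answer to $I_n$ is then the same for all $\alpha\in J_n$ as it is for the midpoint.

The unique point $\alpha$ of $\bigcap_nJ_n$ is computable and irrational. For this $\alpha$, the instance $I_n$ is decided by running the first $n$ stages. By Theorem~\ref{thm:undec}, $\alpha$ is not algebraic.\hfill$\square$

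\subsection{Proof of Lemma~\ref{lem:vectors}}\label{app:vectors}
Let $M_0$ be the companion matrix of the minimal polynomial of $\alpha$. Since $\alpha$ is a simple eigenvalue, it has a real right eigenvector $w^0$ (a column) and a real left eigenvector $c^0$ (a row) with $c^0w^0=1$.

Pick a column $w$ and a row $c$ with strictly positive entries, $w_2<w_1/2$ and $cw=1$. There is an invertible real matrix $G$ that maps $w^0$ to $w$ and the kernel of $c^0$ onto the kernel of $c$. Thus $w=Gw^0$ and $c=c^0G^{-1}$. The strict inequalities on $Gw^0$ and $c^0G^{-1}$ survive small perturbations of $G$. So, after redefining $w$ and $c$, we may assume that $G$ is rational.

Then $M=GM_0G^{-1}$ is a rational matrix with $Mw=\alpha w$ and $cM=\alpha c$. Let $v_1,\ldots,v_d$ be the rows of $\alpha I-M$. Clearly $v_i-\alpha e_i\in\Q^d$. The map $\phi(z)=z(\alpha I-M)$ has rank $d-1$, vanishes at $c$, and has its image inside $w^\perp$. This proves 1).

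For 2), we first note that the entries of $c$ are linearly independent over $\Q$. Indeed, the rational columns $z$ with $cz=0$ form a proper $M$-invariant subspace of $\Q^d$. This subspace is zero because the characteristic polynomial of $M$ is irreducible.

Now let $y=\phi(z)$ be any point of $w^\perp$. By Kronecker's theorem~\cite[Ch.~XXIII]{HW}, for every $\epsilon>0$ there are arbitrarily large reals $t$ for which $z+tc$ is within $\epsilon$ of a point $n'\in\Z^d$. Since $\phi(z+tc)=y$, we have $\|\phi(n')-y\|\le\epsilon\sum_i\|v_i\|$. Since $c$ is strictly positive, $n'\ge n$ once $t$ is large enough.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:walls}}\label{app:walls}
Assume that no shadow of $P\subseteq\R^k$ has a skew wall. We prove that $\cl(P)$ is zonal, by induction on $m=\dim P$. The case $P=\emptyset$ is trivial. A \emph{flat} is a nonempty intersection of clock hyperplanes, the whole space included. Decompose $P$ into cells as in (F2).

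\emph{Step 1: every $m$-dimensional cell lies in an $m$-dimensional flat.} Let $C$ be such a cell. After permuting coordinates, it is the graph of an analytic map $f=(f_{m+1},\ldots,f_k)$ on a connected open set $O\subseteq\R^m$. For every other cell $C'$, the set $C\cap\cl(C')\subseteq\cl(C')\setminus C'$ has dimension less than $m$. So some point of $C$ has a neighbourhood that meets no other cell. Hence there are nonempty bounded open boxes $W\subseteq O$ and $W'\subseteq\R^{k-m}$, with rational corners, such that $P\cap(W\times W')$ is the graph of $f$ over $W$.

Fix $j>m$, and a rational $b$ smaller than the $j$-th coordinate of every point of $W\times W'$. The set
\[ Q=\{(u,y): u\in W,\ b<y\le f_j(u)\} \]
is a shadow of $P$. Indeed, it consists of the pairs $(u,y)$ for which some $x\in P\cap(W\times W')$ has $u=(x_1,\ldots,x_m)$ and $b<y\le x_j$. By Lemma~\ref{lem:full}, $\cl(\inter Q)$ is zonal. Its boundary is therefore covered by finitely many clock hyperplanes, and it contains the graph of $f_j$ over $W$.

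One of these hyperplanes contains the graph of $f_j$ over a nonempty open subset of $W$. Its equation must involve $y$. So on this subset $f_j(u)=c$ or $f_j(u)=u_i+c$, for a fixed $c\in\Q$ and a fixed $i$. By analyticity the same identity holds on $O$. These identities, one for each $j>m$, define the required flat. For $m=0$ the argument says that the point $C$ has rational coordinates.

\emph{Step 2: removing the top-dimensional part.} Let $L$ be one of the finitely many flats from Step 1. The projection $\pi$ onto its $m$ free coordinates is a homeomorphism from $L$ to $\R^m$, and its inverse maps zones to zones. Let $Q_L=\pi(P\cap L)$. The intersection of $Q_L$ with any bounded open rational box is a shadow of $P$. The open set of a wall can be shrunk to such a box, so $Q_L$ has no skew wall.

By Lemma~\ref{lem:full}, the subset $D_L=\pi^{-1}(\cl(\inter Q_L))$ of $L$ is zonal. (If $m=0$, then $D_L$ is the rational point $L$.) It is contained in $\cl(P)$. Moreover $(P\cap L)\setminus D_L$ has empty interior in $L$, and so has dimension less than $m$.

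Let $D$ be the union of the sets $D_L$. Then $D$ is zonal and closed, $D\subseteq\cl(P)$, and $\dim(P\setminus D)<m$. Write $\R^k\setminus D$ as a finite union of zones $Z_i$. Every shadow of $P\cap Z_i$ is a shadow of $P$, so $\cl(P\cap Z_i)$ is zonal by induction. Therefore
\[ \cl(P)=D\cup\bigcup_i\cl(P\cap Z_i) \]
is zonal.\hfill$\square$

\end{document}
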